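\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,parskip}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\fM}{\mathfrak M}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ud}{\mathrm d}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\fdp}{\mathrm{fdp}}
\newcommand{\Yield}{\mathrm{Yield}}
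\newcommand{\st}{\mathrm{st}}
\newcommand{\Var}{\mathrm{Var}}

\title{When does a known coupling of potential outcomes help?\\ Sharp limits on improving weighted conformalized selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformalized selection (WCS) finds units with positive individual treatment effects, and controls the false discovery rate (FDR) however the potential outcomes are coupled. It is often conservative. How much better could one do if the conditional copula of the potential outcomes were known, and the rest of the outcome and covariate distribution were left unrestricted?

We compute the best limiting number of true discoveries per unit under finite-sample FDR control. The setting is a study of $N$ units with a known propensity score, sampled from a random population with $K\gg N$ equally likely covariate values whose locations are unknown. If $N\ll K^{2/3}$, assuming the copula gains nothing, even though covariate values start to repeat at $N\approx K^{1/2}$. In this range, for all FDR levels $q$ but at most one, no procedure that also keeps its false discovery proportion asymptotically below $q$ beats WCS with a learned score by more than a factor $1/(1-q)$. Beyond $K^{2/3}$ the optimum is a staircase, with steps only at $N=K^{1-1/r}$, $r=3,4,\dots$. Each level is the value of a moment problem and is attained by a valid procedure tuned to $K$ and to the law of the population. In the worst case, making full use of a copula $\Pi$ takes the exponent $\max\{2/3,\,1-1/\deg\Pi\}$, where $\deg\Pi$ is its degree as a polynomial. Every non-polynomial copula admits infinitely many steps. Under rank invariance, power can jump from nearly trivial to one at any prescribed step.
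\end{abstract}

\section{Introduction}

After a randomized study, one may wish to return to the control arm and offer the treatment to those who would have gained from it. Each such offer is a claim about an outcome that was never observed. Jin and Cand\`es~\cite{JC} showed that these claims can be made with finite-sample control of the false discovery rate (FDR), with no model for the outcomes. Their procedure, weighted conformalized selection (WCS), compares each control outcome with reweighted outcomes from the treated arm.

WCS makes no use of the dependence between the two potential outcomes of a unit. Section~5 of~\cite{JC} simulates independent, positive and negative couplings. It finds that the FDR can lie well below its target and that power varies with the coupling, and it leaves the theory open. An obvious way to seek more power is to assume the coupling. A conditional copula identifies the joint law of the potential outcomes, so it removes the obstacle of partial identification altogether.

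This paper determines what such an assumption is worth to a method that is otherwise model-free. The answer depends on how many units in the study share a covariate value.

\subsection{Reliable selection with a known copula}

Covariates take values in $\cX=[0,1]^d$ and outcomes in $[0,1]$. Only the order of the outcomes matters, so real outcomes are covered by an increasing transformation. We fix a known continuous propensity score $e\colon\cX\to(0,1)$, a level $q\in(0,1)$, and a copula $\Pi$. Let $\fM(\Pi)$ be the set of laws $\cP$ of $(X,O(0),O(1),T)$ of the form
\[
O(0)=F_0^{-1}(U_0\mid X),\qquad O(1)=F_1^{-1}(U_1\mid X),\qquad T\mid X,U_0,U_1\sim\mathrm{Bern}(e(X)),
\]
where $(U_0,U_1)\sim\Pi$ is independent of $X$. The covariate law $\cP_X$ and the conditional distribution functions $F_0,F_1$ are arbitrary. The choice $\Pi(u,v)=uv$ is conditional independence, and $\Pi(u,v)=\min\{u,v\}$ is rank invariance.

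We observe $D_i=(X_i,T_i,O_i)$, with $O_i=O_i(T_i)$, for $N$ i.i.d.\ units. A \emph{procedure} specifies for each $N$ a possibly randomized selection $\cR\subseteq\{i\colon T_i=0\}$. With $\cH_0=\{i\colon O_i(1)\le O_i(0)\}$, set
\[
\FDP=\frac{|\cR\cap\cH_0|}{1\vee|\cR|},\qquad \FDR=\EE[\FDP],\qquad \Yield=\frac{\EE|\cR\setminus\cH_0|}{N}.
\]
The yield is power, up to normalization by the proportion of units that are controls and would benefit.

\begin{definition}
A procedure is \emph{valid} if $\FDR\le q$ for every $N$ and every $\cP\in\fM(\Pi)$. It is \emph{stable} if, for every $\epsilon>0$,
$\sup_{\cP\in\fM(\Pi)}\PP(\FDP>q+\epsilon,\ |\cR|>\epsilon N)\to0$ as $N\to\infty$.
\end{definition}

Validity alone permits gambles, such as selecting everyone with probability $q$ and no one otherwise. Stability excludes them. We give results with and without it.

\subsection{Preview of theoretical contributions}

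Validity is always required on all of $\fM(\Pi)$. Yield is evaluated on a randomly drawn population with $K$ equally likely covariate values (Section~\ref{sec:types}). Continuous covariates are the case $K=\infty$.

\paragraph{An exact staircase.}
We define numbers $\beta_1\le\beta_2\le\dots\le\beta_\infty$. Here $\beta_r$ is the largest yield that can be justified from the joint law of $r$ units sharing a covariate value. Theorem~\ref{thm:stair} shows that for $N\asymp K^a$ the best limiting yield is as follows.
\begin{center}
\begin{tabular}{l|ccccc}
exponent $a$ & $(0,\frac12)$ & $(\frac12,\frac23)$ & $(\frac23,\frac34)$ & $(\frac34,\frac45)$ & $\cdots$\\[2pt]\hline
covariate law unknown & $\beta_1$ & $\beta_1$ & $\beta_3$ & $\beta_4$ & $\cdots$\\
covariate law revealed & $\beta_1$ & $\beta_2$ & $\beta_3$ & $\beta_4$ & $\cdots$
\end{tabular}
\end{center}
The first row is the setting of WCS, and it skips $\beta_2$. For $1/2<a<2/3$ the study contains polynomially many exactly matched treated--control pairs. They do not raise the limiting yield, even under conditional independence.

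\paragraph{A ceiling on improvements to WCS.}
When $N\ll K^{2/3}$, a valid and stable procedure that knows $\Pi$ has limiting yield at most $1/(1-q)$ times that of WCS with a learned score. This holds for every population law and all $q$ but at most one. Without stability, the gain is at most an additive $q$ over WCS run at a suitable random level (Theorem~\ref{thm:wcs}). The exponent $2/3$ cannot be raised (Example~\ref{ex:flat}).

\paragraph{The cost of a copula is set by its degree.}
The level $\beta_r$ equals $\beta_\infty$ for all population laws if and only if $\Pi$ is a polynomial of degree at most $r$ (Theorem~\ref{thm:degree}). Under rank invariance and balanced randomization, for each $r\ge3$ we construct a population in which everyone benefits, and the best power of a stable procedure jumps from $0$ to $1$ at $N=K^{1-1/r}$ (Theorem~\ref{thm:jump}).

\subsection{Related work}

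Conformal selection was introduced in~\cite{JC0} and extended to covariate shift and treatment effects in~\cite{JC}, building on~\cite{TBCR,LC}. Other methods that select beneficiaries with FDR control include~\cite{DWR,LZW}. Our question is what any method could achieve given a copula.

Without a copula, the distribution of individual effects is only partially identified~\cite{Mak,FP,ZR}. Lemma~\ref{lem:makarov} is a calculation of this Makarov type. We use it to relate our first level to WCS and do not regard it as the contribution. Tao, Zhou and Yang~\cite{TZY} show that ignorability and overlap alone do not allow distribution-free prediction sets of finite expected length for individual effects. Assumptions on the coupling have a long history~\cite{HSC}. Bodik, Huang and Yu~\cite{BHY} use a conditional correlation or copula to shorten prediction intervals, with guarantees that depend on the accuracy of estimated conditional distributions. We ask what remains of such gains when no accuracy is assumed.

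The closest lower bounds concern distribution-free regression. With continuous covariates, noise cannot be told apart from a rough regression function~\cite{Bar}, and our argument for $K=\infty$ is this resampling idea. Lee and Barber~\cite{LB} show that confidence intervals for a conditional mean can shrink once $N\gg\sqrt K$, using repeated covariate values and a hypothesized support. Their threshold corresponds to the first step in the second row of our table. We obtain the exact limit between all consecutive thresholds, and find that the first threshold moves when the support is unknown.

Our tools come from functional estimation and distribution testing. The duality between moment matching and polynomial approximation is developed in~\cite{LNS,CL,WY}. Lower bounds of the form $K^{1-1/r}$ from matching collision statistics appear in~\cite{RRSS}. The exponent $2/3$, and the use of pairs and triples to check uniformity on an unknown support, are due to Batu and Canonne~\cite{BC}. Identification of mixtures from grouped observations is studied in~\cite{VS}.

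\section{The best limiting yield}

\subsection{Populations with $K$ types}\label{sec:types}

A \emph{type} is a triple $\theta=(x,F_0,F_1)$ consisting of a covariate value and two laws on $[0,1]$. The set $\Theta$ of types is compact and metrizable under weak convergence. A unit of type $\theta$ has covariate $x$, potential outcomes with margins $F_0,F_1$ and copula $\Pi$, and an independent treatment $T\sim\mathrm{Bern}(e(x))$.

A \emph{population law} is a probability measure $\Lambda$ on $\Theta$ whose $x$-marginal has no atoms. In the \emph{$(\Lambda,K)$ experiment}, we draw $K=K_N$ types i.i.d.\ from $\Lambda$, and each unit independently picks one of them uniformly. The $K$ covariate values are almost surely distinct. Hence, given the types, the units are i.i.d.\ from a member of $\fM(\Pi)$. Yields are computed in this experiment, averaging over the types. A procedure may depend on $\Pi$, $\Lambda$ and $K$, but it is not shown the drawn types.

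For $K=\infty$, each unit receives a fresh type from $\Lambda$. We call $\Lambda$ a \emph{regression law} if $(F_0,F_1)$ is a function of $x$ under $\Lambda$. For regression laws, $K=\infty$ is ordinary i.i.d.\ sampling from an arbitrary member of $\fM(\Pi)$ with nonatomic covariates.

\subsection{What $r$ units of one type reveal}

Let $M_\theta$ be the law of the observation $D\in\cD:=\cX\times\{0,1\}\times[0,1]$ from a unit of type $\theta$. Define
\[
M^r_\Lambda=\int M_\theta^{\otimes r}\,\Lambda(\ud\theta),\qquad [\Lambda]_r=\{\Lambda'\colon M^r_{\Lambda'}=M^r_\Lambda\},\qquad[\Lambda]_\infty=\{\Lambda\}.
\]
These classes decrease in $r$. For a unit whose type is drawn from $\Lambda'$, define measures on $\cX\times[0,1]$ by
\[
G(\varphi)=\EE\big[(1-T)\varphi(X,O)\big],\qquad \nu_{\Lambda'}(\varphi)=\EE\big[(1-T)\varphi(X,O)\ind\{O(1)\le O(0)\}\big].
\]
The measure $G$ is the same for all $\Lambda'\in[\Lambda]_1$, and $\nu_{\Lambda'}\le G$. We write $\nu_\theta$ and $\nu_\cP$ for the second expectation under a fixed type and under a law $\cP$.

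Let $\Phi\subset L^1(G)$ be the set of $[0,1]$-valued functions. If each control is selected with probability $\varphi(X_i,O_i)$, then the limiting yield under $\Lambda$ and the limiting FDP under $\Lambda'$ are
\[
\tau(\varphi)=G(\varphi)-\nu_\Lambda(\varphi),\qquad \fdp(\varphi;\Lambda')=\nu_{\Lambda'}(\varphi)/G(\varphi),
\]
with $0/0=0$. For $1\le r\le\infty$, set
\begin{align}
\beta_r(q)&=\sup\big\{\EE\,\tau(\varphi)\colon \varphi\text{ is a random element of }\Phi,\ \EE\,\fdp(\varphi;\Lambda')\le q\text{ for all }\Lambda'\in[\Lambda]_r\big\},\label{eq:beta}\\
\beta^\st_r(q)&=\sup\big\{\tau(\varphi)\colon \varphi\in\Phi,\ \fdp(\varphi;\Lambda')\le q\text{ for all }\Lambda'\in[\Lambda]_r\big\}.\label{eq:betast}
\end{align}
Thus $\beta_\infty$ is the yield of an oracle that has to control the FDR only under the true $\Lambda$.

\subsection{The best yield is a staircase}

The following is our main result. Its proof is in Appendices~\ref{app:imposs} and~\ref{app:attain}.

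\begin{theorem}\label{thm:stair}
Fix a copula $\Pi$, a population law $\Lambda$ and $q\in(0,1)$, and let $N\to\infty$ with $N=o(K)$.
\begin{enumerate}[(i)]
\item Suppose that $r=1$ and $N=o(K^{2/3})$, or that $2\le r<\infty$ and $N=o(K^{r/(r+1)})$, or that $r=\infty$. Then every valid procedure has $\limsup\Yield\le\beta_r(q)$, and every stable procedure has $\limsup\Yield\le\beta_r^\st(q)$.
\item Suppose that $r=1$, or that $3\le r<\infty$ and $N/K^{1-1/r}\to\infty$. Then some valid procedure has $\liminf\Yield\ge\beta_r(q)$. Some valid and stable procedure has $\liminf\Yield\ge\sup_{q'<q}\beta^\st_r(q')$, which equals $\beta^\st_r(q)$ for all but countably many $q$. For $r=1$, these procedures control the FDR under every coupling.
\item Suppose that $K<\infty$ and that procedures receive the covariate law as an additional input. Then, for every finite $r\ge1$, the conclusions of (i) hold if $N=o(K^{r/(r+1)})$, and those of (ii) hold if $N/K^{1-1/r}\to\infty$.
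\end{enumerate}
\end{theorem}

The argument has three parts.
\begin{itemize}
\item \emph{Matching moments.} If $N\ll K^{r/(r+1)}$, then with high probability no type is sampled more than $r$ times. The members of $[\Lambda]_r$ then produce nearly the same data, and the FDR must be controlled under all of them.
\item \emph{Decoy pairs.} A vanishing part of the population, concentrated on few covariate values, can supply all the matched pairs. The rest of the population is then constrained only by the law of one unit. The decoy produces too many triples, but that cannot be seen while $N\ll K^{2/3}$.
\item \emph{Certification.} Once triples are plentiful, the data can verify that the repeated covariate values represent the population. By duality, the false discovery mass is bounded by a polynomial of degree $r$ in $M_\theta$. The groups of size $r$ estimate its mean.
\end{itemize}

\begin{remark}
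The procedures in (ii) show that (i) is sharp, and are not meant for practice. They are valid on all of $\fM(\Pi)$, but they are tuned to $\Lambda$ and $K$ and use a nonconstructive duality step. The theorem does not in general determine the yield in the windows $N\asymp K^{1-1/r}$. It also does not evaluate yield on populations whose types have unequal probabilities.
\end{remark}

\section{WCS is hard to beat below $K^{2/3}$}

\subsection{WCS with a learned cutoff}\label{sec:wcs}

Let $w=(1-e)/e$. Enumerate as $t_1,t_2,\dots$ the functions $\cX\to[-1,1]\cap\mathbb Q$ that are constant on the cells of some dyadic grid. The following procedure uses none of $\Pi$, $\Lambda$ and $K$.
\begin{enumerate}
\item On the first $\lceil\sqrt N\rceil$ units, let $\hat s(t)$ and $\hat a(t)$ be the averages of $(1-T)\ind\{O\le t(X)\}$ and $Tw(X)\ind\{O\le t(X)\}$. Let $\hat t$ maximize $\hat s-\hat a$ among the $t_l$ with $l\le\log N$ and $\hat a(t_l)\le q\hat s(t_l)-1/\log N$. If there is none, set $\hat t\equiv-1$.
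\item Among the remaining units, let $\cI$ be the set of treated units and $m$ the number of controls. Let $S$ be the set of these controls with $O_j\le\hat t(X_j)$. For $j\in S$, compute
\[
p_j=\frac{\sum_{i\in\cI}w(X_i)\ind\{O_i\le\hat t(X_i)\}+w(X_j)}{\sum_{i\in\cI}w(X_i)+w(X_j)}.
\]
\item Return $S$ if $p_j\le q|S|/m$ for all $j\in S$, and return $\varnothing$ otherwise.
\end{enumerate}
Steps 2 and 3 are Algorithm~1 of~\cite{JC} with the monotone score $V(x,y)=\ind\{y>\hat t(x)\}$, deterministic pruning, and tied scores counted against the test unit. Indeed, for $j\in S$ the auxiliary p-values of that algorithm equal $p_j$ on $S$ and $1$ off $S$. Because the score has ties, we check validity directly in Appendix~\ref{app:wcs}.

\subsection{Theoretical guarantee}

For a unit whose type is drawn from $\Lambda$ and a measurable $t\colon\cX\to[-1,1]$, set
\[
s(t)=\PP\big(T=0,\ O(0)\le t(X)\big),\qquad a(t)=\PP\big(T=0,\ O(1)\le t(X)\big).
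\]
Let $\cA$ be the closure of the set of all pairs $(s(t),a(t))$. Define
\[
W(\alpha)=\max\{s-a\colon(s,a)\in\cA,\ a\le\alpha s\},\qquad\alpha\in[0,1],
\]
and let $\overline W$ be the least concave majorant of $W$. The next result is proved in Appendix~\ref{app:wcs}.

\begin{theorem}\label{thm:wcs}
Fix $\Pi$ and $\Lambda$, and suppose $N=o(K^{2/3})$, where $K=\infty$ is allowed.
\begin{enumerate}[(i)]
\item The procedure of Section~\ref{sec:wcs} is valid and stable. For all $q$ but at most one, it has $\liminf\Yield\ge W(q)$. For every $q$ and $\epsilon>0$, running it at a suitable independent random level with mean at most $q$ gives a valid procedure with $\liminf\Yield\ge\overline W(q)-\epsilon$.
\item Every stable procedure has $\limsup\Yield\le W(q)/(1-q)$. Every valid procedure has $\limsup\Yield\le\overline W(q)+q$.
\end{enumerate}
\end{theorem}

At $q=0.1$, the possible gain of a stable procedure is therefore at most about $11\%$. This remains so when the actual FDR of WCS is zero. An FDR far below the target is thus no evidence that much power can be recovered.

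\begin{example}[The exponent $2/3$ is sharp]\label{ex:flat}
For $b\in[0,1]$, define the distribution function
\begin{equation}\label{eq:Fb}
F^{b}(y)=y-b\,y(1-y),\qquad y\in[0,1].
\end{equation}
Fix $0<b<1-q$. Let $x$ be uniform, and let every type have the uniform law as $F_0$ and $F_1=F^b$. Then $a(t)\ge(1-b)s(t)$, so $W(q)=0$. For $N\ll K^{2/3}$, every stable procedure has vanishing yield.

This $\Lambda$ is a regression law, so $[\Lambda]_3=\{\Lambda\}$ by Theorem~\ref{thm:degree}(i) below. Now let $K^{2/3}\ll N\ll K$ and apply Theorem~\ref{thm:stair}(ii). Under rank invariance every unit benefits, and a valid and stable procedure finds almost all controls. Under conditional independence, $\varphi(x,y)=\ind\{y\le q\}$ has $\fdp\le q/2$, so such a procedure has positive limiting yield.
\end{example}

\section{How many units a copula needs}

\subsection{The degree of the copula sets the last step}

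Let $\deg\Pi$ be the total degree of $\Pi$ if it is a polynomial on $[0,1]^2$, and $\infty$ otherwise. No copula is affine, so $\deg\Pi\ge2$. The results of this section are proved in Appendix~\ref{app:degree}.

\begin{theorem}\label{thm:degree}
Fix $\Pi$ and $q\in(0,1)$.
\begin{enumerate}[(i)]
\item For every $\Lambda$, $\beta_r(q)\uparrow\beta_\infty(q)$ as $r\to\infty$. If $\Lambda$ is a regression law, then $[\Lambda]_2=\{\Lambda\}$.
\item For every $\Lambda$ and every $r\ge\deg\Pi$, $\beta_r(q)=\beta_\infty(q)$.
\item There is a $\Lambda$ such that $\beta_r(q)<\beta_\infty(q)$ for every $r<\deg\Pi$. If $\Pi$ is not a polynomial, the staircase of this $\Lambda$ has infinitely many steps.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exponent}
Let $N\asymp K^a$ with $0<a<1$, and put $a^*=\max\{2/3,\,1-1/\deg\Pi\}$. If $a>a^*$, then for every $\Lambda$ some valid procedure has $\Yield\to\beta_\infty(q)$. If $a<a^*$, then for some $\Lambda$ every valid procedure has $\limsup\Yield<\beta_\infty(q)$.
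\end{corollary}

Thus $a^*=2/3$ for conditional independence. For the Farlie--Gumbel--Morgenstern copulas $uv+\kappa uv(1-u)(1-v)$ with $\kappa\ne0$, we get $a^*=3/4$. For perfect positive or negative coupling, $a^*=1$. The same holds for a Gaussian copula with nonzero correlation, since its density is unbounded.

\subsection{Under rank invariance, any step can be decisive}

\begin{theorem}\label{thm:jump}
Let $\Pi(u,v)=\min\{u,v\}$ and $e\equiv1/2$. For every integer $r\ge3$ and $\epsilon\in(0,1-q)$, there is a population law under which $O(1)>O(0)$ almost surely and the following hold.
\begin{enumerate}[(i)]
\item If $N=o(K^{1-1/r})$, every valid procedure has $\limsup 2\,\Yield\le q/(1-\epsilon)$, and every stable procedure has $\Yield\to0$.
\item If $N/K^{1-1/r}\to\infty$ and $N=o(K)$, some valid and stable procedure has $2\,\Yield\to1$.
\end{enumerate}
\end{theorem}

Here $2\,\Yield$ is the power, and power $q$ is available without looking at the data. Every outcome law used to prove (i) has a linear density. The obstruction therefore does not rely on allowing degenerate outcome laws in $\fM(\Pi)$.

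\begin{thebibliography}{99}\small
\bibitem{AGG} R.~Arratia, L.~Goldstein and L.~Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.}, 1989.
\bibitem{Bar} R.~F.~Barber. Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.}, 2020.
\bibitem{BC} T.~Batu and C.~L.~Canonne. Generalized uniformity testing. \emph{FOCS}, 2017.
\bibitem{BHY} J.~Bodik, Y.~Huang and B.~Yu. Cross-world assumption and refining prediction intervals for individual treatment effects. arXiv:2507.12581.
\bibitem{CL} T.~T.~Cai and M.~G.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem{DWR} B.~Duan, L.~Wasserman and A.~Ramdas. Interactive identification of individuals with positive treatment effect while controlling false discoveries. \emph{J. Causal Inference}, 2024.
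\bibitem{FP} Y.~Fan and S.~S.~Park. Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory}, 2010.
\bibitem{HSC} J.~J.~Heckman, J.~Smith and N.~Clements. Making the most out of programme evaluations and social experiments. \emph{Rev. Econ. Stud.}, 1997.
\bibitem{JC0} Y.~Jin and E.~J.~Cand\`es. Selection by prediction with conformal p-values. \emph{J. Mach. Learn. Res.}, 2023.
\bibitem{JC} Y.~Jin and E.~J.~Cand\`es. Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.
\bibitem{LB} Y.~Lee and R.~F.~Barber. Distribution-free inference for regression: discrete, continuous, and in between. \emph{NeurIPS}, 2021.
\bibitem{LC} L.~Lei and E.~J.~Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{J. R. Stat. Soc. B}, 2021.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
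\bibitem{LZW} J.~Liu, K.~Zhu and X.~Wang. A conformal selection framework for individual treatment beneficiaries with auxiliary external data. arXiv:2606.31954.
\bibitem{Mak} G.~D.~Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory Probab. Appl.}, 1982.
\bibitem{RRSS} S.~Raskhodnikova, D.~Ron, A.~Shpilka and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 2009.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{TZY} C.~Tao, Z.~Zhou and Y.~Yang. Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.
\bibitem{TBCR} R.~J.~Tibshirani, R.~F.~Barber, E.~J.~Cand\`es and A.~Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
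\bibitem{VS} R.~A.~Vandermeulen and C.~D.~Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.}, 2019.
\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{ZR} Z.~Zhang and T.~S.~Richardson. Individual treatment effect: prediction intervals and sharp bounds. arXiv:2506.07469.
\end{thebibliography}

\appendix

\section{Proofs of the impossibility results}\label{app:imposs}

In the $(\Lambda,K)$ experiment, two units share a type with probability $1/K$. Hence
\begin{equation}\label{eq:lln}
\text{the average of a bounded function of one unit over $n$ units has variance }O(1/n+1/K).
\end{equation}
For $\Lambda'\in[\Lambda]_1$, let $\ell_{\Lambda'}=\ud\nu_{\Lambda'}/\ud G$, taken with values in $[0,1]$. For a selection $\cR$, define the random measure $\mu_N=N^{-1}\sum_{i\in\cR}\delta_{(X_i,O_i)}$.

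\subsection{Indistinguishable experiments}

\begin{lemma}\label{lem:twin}
Assume the conditions of Theorem~\ref{thm:stair}(i), and let $\Lambda'\in[\Lambda]_r$. For large $N$, there is a law $\PP'_N$ of the complete data of $N$ units with the following properties.
\begin{enumerate}[(a)]
\item It is a total variation limit of mixtures of laws $\cP^{\otimes N}$ with $\cP\in\fM(\Pi)$.
\item The laws of $(D_1,\dots,D_N)$ under $\PP'_N$ and in the $(\Lambda,K)$ experiment are at total variation distance $o(1)$.
\item For every procedure, $\EE'_N\big|N^{-1}|\cR\cap\cH_0|-\mu_N(\ell_{\Lambda'})\big|\to0$.
\end{enumerate}
Property (c) also holds in the $(\Lambda,K)$ experiment, with $\ell_\Lambda$ in place of $\ell_{\Lambda'}$.
\end{lemma}

\begin{proof}
The \emph{label} of a unit is the index of the type it picks. The labels partition the units into blocks.

\emph{Case 1: $r\ge2$, or $K=\infty$.} Take $\PP_N'$ to be the $(\Lambda',K)$ experiment. Property (b) is trivial for $r=\infty$, so let $r$ be finite. The labels have the same law in both experiments. Given the labels, the blocks are independent, and a block of size $j$ has observations with law $M^j_\Lambda$ or $M^j_{\Lambda'}$. These agree for $j\le r$. A larger block exists with probability at most $N^{r+1}/K^r\to0$. This proves (b).

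\emph{Case 2: $r=1$ and $K<\infty$.} Put
\[
\delta=N^3/K^2,\qquad J=\lceil\delta K\rceil,\qquad\epsilon=\sqrt{J/K}.
\]
Then $\delta\to0$, $\epsilon\to0$ and $\delta/\epsilon\le\sqrt\delta$. Draw $J$ decoy types from $\Lambda$. Independently, each unit picks a uniform decoy with probability $\epsilon$, and otherwise receives a fresh type from $\Lambda'$ with its own label. Call this experiment $\PP'_N$.

Two given units share a label with probability $J(\epsilon/J)^2=1/K$, exactly as in the $(\Lambda,K)$ experiment. Three given units share a label with probability $J(\epsilon/J)^3=1/(\epsilon K^2)$. So in both experiments, a block of size at least three exists with probability at most $\sqrt\delta$.

Let $B$ be the number of pairs of units that share a label. We use the Chen--Stein bound~\cite[Theorem~1]{AGG}. Suppose each indicator $I_\alpha$ is independent of the family of indicators outside a neighborhood $\mathcal N_\alpha\ni\alpha$. Then the total variation distance from $\sum I_\alpha$ to the Poisson law with the same mean is at most
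\[
2\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}\EE I_\alpha\,\EE I_{\alpha'}+2\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}\EE[I_\alpha I_{\alpha'}].
\]
Let $\alpha$ range over pairs of units, with intersecting pairs as neighbors. In both experiments the bound is at most $2\delta+2\sqrt\delta$, and the mean of $B$ is $\binom N2/K$. The two laws of $B$ are therefore at distance $o(1)$.

Given $B$ and the absence of larger blocks, the partition is uniform among partitions into $B$ pairs and $N-2B$ singletons, by exchangeability. So the two laws of the partition are also at distance $o(1)$. Given such a partition, the blocks are independent in both experiments. A pair has law $M^2_\Lambda$. A singleton has law $M^1_\Lambda=M^1_{\Lambda'}$, whether or not it is a decoy. This proves (b).

\emph{Property (a).} If there are no fresh types, the experiment is itself a mixture of the required form. Otherwise, replace each fresh type by a uniform pick from a common list of $L$ i.i.d.\ draws from $\Lambda'$. This changes the law by at most $N^2/L$ in total variation. All types in the resulting finite population have distinct covariate values, so its law lies in $\fM(\Pi)$. Let $L\to\infty$.

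\emph{Property (c).} Call a unit \emph{isolated} if it is alone in its block and is not a decoy. The expected fraction of other units is at most $N/K$ in Case~1 and $\epsilon$ in Case~2. Condition on the labels, the observations and the randomization of the procedure. Then $\cR$ is fixed, and the null indicators of the isolated controls are independent with means $\ell_{\Lambda'}(X_i,O_i)$. The expectation in (c) is thus at most $N^{-1/2}+o(1)$. The same argument applies to the $(\Lambda,K)$ experiment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stair}(i)}

We first extract a limit of the procedure in the $(\Lambda,K)$ experiment. The subprobability measures on $\cX\times[0,1]$ form a compact metrizable space. Pass to a subsequence along which the yield tends to its upper limit and $\mu_N$ converges in distribution to some $\mu$.

For continuous $f\ge0$, we have $\mu_N(f)\le N^{-1}\sum_i(1-T_i)f(X_i,O_i)$, and the right side tends to $G(f)$ in probability by~\eqref{eq:lln}. Using a countable dense family of such $f$, we get $\mu\le G$ almost surely. Write $\mu=\varphi\cdot G$. As $L^1(G)$ is separable, $\varphi$ is a random element of $\Phi$.

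If $\ell$ is bounded and measurable and $f$ is continuous, then $\EE\mu_N(|\ell-f|)$ and $\EE\mu(|\ell-f|)$ are at most $G(|\ell-f|)$. Continuous functions are dense in $L^1(G)$. Hence, along the same subsequence and for every $\Lambda'\in[\Lambda]_r$,
\begin{equation}\label{eq:weak}
\big(\mu_N(1),\mu_N(\ell_{\Lambda'})\big)\ \to\ \big(G(\varphi),\nu_{\Lambda'}(\varphi)\big)\quad\text{in distribution}.
\end{equation}
Taking $\Lambda'=\Lambda$ and using the last sentence of Lemma~\ref{lem:twin}, the yield tends to $\EE\,\tau(\varphi)$. It remains to show that $\varphi$ is feasible.

\paragraph{Valid procedures.} Fix $\Lambda'\in[\Lambda]_r$ and $\eta>0$. Lemma~\ref{lem:twin}(a), (c) and (b), in that order, give
\[
q\ \ge\ \EE'_N\bigg[\frac{|\cR\cap\cH_0|}{|\cR|+\eta N}\bigg]=\EE'_N\bigg[\frac{\mu_N(\ell_{\Lambda'})}{\mu_N(1)+\eta}\bigg]+o(1)=\EE\bigg[\frac{\mu_N(\ell_{\Lambda'})}{\mu_N(1)+\eta}\bigg]+o(1).
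\]
Apply~\eqref{eq:weak} and let $\eta\downarrow0$. Monotone convergence gives $\EE\,\fdp(\varphi;\Lambda')\le q$. So $\varphi$ is feasible in~\eqref{eq:beta}.

\paragraph{Stable procedures.} Fix $\Lambda'\in[\Lambda]_r$ and $\eta>0$. By stability and Lemma~\ref{lem:twin}(a) and (c), the event
\[
\big\{\mu_N(\ell_{\Lambda'})>(q+2\eta)\mu_N(1),\ \mu_N(1)>\eta\big\}
\]
has vanishing probability under $\PP'_N$. By (b), the same is true in the $(\Lambda,K)$ experiment. The inequalities define an open set, so the limit in~\eqref{eq:weak} gives it probability zero. Letting $\eta\downarrow0$, we get $\nu_{\Lambda'}(\varphi)\le qG(\varphi)$ almost surely. The family $\{\ell_{\Lambda'}\colon\Lambda'\in[\Lambda]_r\}$ has a countable dense subset in $L^1(G)$, so this holds for all $\Lambda'$ at once. Hence $\tau(\varphi)\le\beta_r^\st(q)$ almost surely. \qed

\paragraph{The first half of Theorem~\ref{thm:stair}(iii).} Use Case~1 of Lemma~\ref{lem:twin} for every $r\ge1$, and add the $K$ covariate values to the observed data. The values of sampled types are already observed. The others are independent draws from the common $x$-marginal of $\Lambda$ and $\Lambda'$. So (b) and (c) continue to hold, and the proof above is unchanged. \qed

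\section{Proofs of attainability}\label{app:attain}

For a bounded measurable $g\colon\cD^r\to\mathbb R$, put $\Psi_g(\theta)=M_\theta^{\otimes r}(g)$. For $\cP\in\fM(\Pi)$, put $\theta_x=(x,F_0(\cdot\mid x),F_1(\cdot\mid x))$ and $\Psi_g(\cP)=\int\Psi_g(\theta_x)\,\cP_X(\ud x)$.

\subsection{A polynomial bound on false discoveries}

\begin{lemma}\label{lem:dual}
Let $\psi\ge0$ be continuous on $\cX\times[0,1]$. Then $\theta\mapsto\nu_\theta(\psi)$ is upper semicontinuous. If $r<\infty$ and $\sup_{\Lambda'\in[\Lambda]_r}\nu_{\Lambda'}(\psi)<q$, then there is a continuous $g\colon\cD^r\to\mathbb R$ such that $\Psi_g(\theta)\ge\nu_\theta(\psi)$ for all $\theta\in\Theta$ and $M^r_\Lambda(g)<q$.
\end{lemma}

\begin{proof}
If types converge, their quantile functions converge almost everywhere. With a common $(U_0,U_1)\sim\Pi$, the triples $(X,O(0),O(1))$ then converge almost surely. The function $(x,c,y)\mapsto(1-e(x))\psi(x,c)\ind\{y\le c\}$ is bounded and upper semicontinuous. Fatou's lemma gives the first claim.

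For continuous $g$, the function $\Psi_g$ is continuous. Hence
\[
H(\Lambda',g)=\nu_{\Lambda'}(\psi)-M^r_{\Lambda'}(g)+M^r_\Lambda(g)
\]
is affine and upper semicontinuous in $\Lambda'$, which ranges over the compact convex set of all probability measures on $\Theta$. It is affine and continuous in $g\in C(\cD^r)$. Under these conditions, Sion's theorem~\cite{Sion} gives $\inf_g\sup_{\Lambda'}H=\sup_{\Lambda'}\inf_gH$. The infimum on the right is $\nu_{\Lambda'}(\psi)$ if $\Lambda'\in[\Lambda]_r$, and $-\infty$ otherwise. So some $g$ satisfies
\[
\sup_\theta\{\nu_\theta(\psi)-\Psi_g(\theta)\}+M^r_\Lambda(g)<q.
\]
Add this supremum to $g$ as a constant.
\end{proof}

\subsection{Certifying a polynomial from repeated covariates}

\begin{lemma}\label{lem:test}
Assume the conditions of Theorem~\ref{thm:stair}(ii). Let $g\colon\cD^r\to\mathbb R$ be bounded and measurable, let $\gamma>0$, and suppose $M^r_\Lambda(g)\le b-3\gamma$. There is a randomized test that passes with probability tending to one in the $(\Lambda,K)$ experiment and satisfies
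\[
\sup\big\{\PP_\cP(\textnormal{pass})\colon\cP\in\fM(\Pi),\ \Psi_g(\cP)>b\big\}\to0.
\]
\end{lemma}

\begin{proof}
For $r=1$, pass if $N^{-1}\sum_ig(D_i)\le b-2\gamma$. Both claims follow from Chebyshev's inequality and~\eqref{eq:lln}.

\emph{The test for $r\ge3$.} Draw $N'\sim\mathrm{Poisson}(N/2)$. Fail if $N'>N$, and otherwise use the first $N'$ units. Since $\PP(N'>N)\to0$, we may analyze the test as if $N'$ units were always available. Let $n_j$ be the number of covariate values seen exactly $j$ times. Put
\[
\lambda_0=\frac N{2K},\qquad\kappa_j=\frac{2\cdot j!}{N\lambda_0^{j-1}},\qquad\hat m_j=\kappa_jn_j,\qquad\hat\Psi=\kappa_r\sum g(D_{i_1},\dots,D_{i_r}).
\]
The sum runs over the values seen exactly $r$ times, and $i_1<\dots<i_r$ are the units with that value. Our assumptions give $\lambda_0\to0$ and $\kappa_j\to0$ for $j\le r$. Fix $\eta\in(0,1)$ with
\begin{equation}\label{eq:eta}
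\|g\|_\infty\big(6\eta+2(r-1)\sqrt{8\eta}\big)\le\gamma.
\end{equation}
The test passes if $|\hat m_j-1|\le\eta$ for $j\in\{1,2,3,r\}$ and $\hat\Psi\le b-2\gamma$.

\emph{Means and variances.} Fix any $\cP\in\fM(\Pi)$. Let $\lambda(x)=\frac N2\cP_X(\{x\})$, $z=\lambda/\lambda_0$, and $\ud\sigma=\exp(-\lambda)\,\ud\cP_X$. The samples at distinct atoms are independent and have $\mathrm{Poisson}(\lambda(x))$ sizes. The nonatomic part of $\cP_X$ adds an independent Poisson number of singletons. Therefore, with $0^0=1$,
\begin{align*}
m_j:=\EE\hat m_j&=\int z^{j-1}\,\ud\sigma,&\Var(\hat m_j)&\le\kappa_jm_j,\\
\EE\hat\Psi&=\int z(x)^{r-1}\Psi_g(\theta_x)\,\sigma(\ud x),&\Var(\hat\Psi)&\le\|g\|_\infty^2\kappa_rm_r.
\end{align*}

\emph{The test rarely passes wrongly.} Suppose first that $|m_j-1|>2\eta$ for some $j\in\{1,2,3,r\}$. Passing then requires $|\hat m_j-m_j|\ge|m_j-1|/2$. This has probability at most
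\[
\frac{4\kappa_jm_j}{(m_j-1)^2}\le\kappa_j\Big(\frac2\eta+\frac1{\eta^2}\Big).
\]
Suppose instead that $|m_j-1|\le2\eta$ for all these $j$. Then
\[
\int(z-1)^2\,\ud\sigma=m_3-2m_2+m_1\le8\eta.
\]
This is the step that needs triples. Since $(1-z^{r-1})_+\le(r-1)|z-1|$ and $\sigma$ has mass at most one,
\[
\int|z^{r-1}-1|\,\ud\sigma=m_r-m_1+2\int(1-z^{r-1})_+\,\ud\sigma\le4\eta+2(r-1)\sqrt{8\eta}.
\]
The positive measure $\cP_X-\sigma$ has mass $1-m_1\le2\eta$. By~\eqref{eq:eta}, $|\EE\hat\Psi-\Psi_g(\cP)|\le\gamma$. If $\Psi_g(\cP)>b$, passing therefore requires $\hat\Psi\le\EE\hat\Psi-\gamma$, which has probability at most $3\|g\|_\infty^2\kappa_r/\gamma^2$. Both bounds tend to zero and do not depend on $\cP$.

\emph{The test passes in the $(\Lambda,K)$ experiment.} Condition on the types $\theta_1,\dots,\theta_K$. Then $z=1$ on the support, so $m_j=\exp(-\lambda_0)\to1$. Also, $\EE\hat\Psi=\exp(-\lambda_0)K^{-1}\sum_l\Psi_g(\theta_l)$, which tends to $M^r_\Lambda(g)\le b-3\gamma$ in probability. The conditional variances vanish.
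\end{proof}

\subsection{Proof of Theorem~\ref{thm:stair}(ii)}

\paragraph{Step 1: reduction to finitely many continuous rules.}
Let $\varphi$ be feasible in~\eqref{eq:beta}, and fix $\epsilon\in(0,1)$. We modify $\varphi$ in four ways, each of which costs at most $\epsilon$ in yield.

First, replace $\varphi$ by $0$ when $G(\varphi)<\epsilon$. Second, in the remaining cases replace it by the first $\tilde\varphi$, from a fixed dense sequence of continuous members of $\Phi$, with $G(|\varphi-\tilde\varphi|)\le q\epsilon^2/2$. Since $\nu_{\Lambda'}\le G$, this changes each $\fdp(\cdot;\Lambda')$ by at most $2G(|\varphi-\tilde\varphi|)/G(\varphi)\le q\epsilon$. Third, replace all but finitely many of the resulting values by $0$. Fourth, multiply the probabilities of the nonzero values by $1-\epsilon$.

We obtain finitely many continuous $\varphi_l$ with $G(\varphi_l)>0$, and weights $\omega_l\ge0$ with $\sum\omega_l\le1$, such that
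\begin{equation}\label{eq:lottery}
\sum_l\omega_l\tau(\varphi_l)\ge\EE\,\tau(\varphi)-4\epsilon,\qquad\sup_{\Lambda'\in[\Lambda]_r}\nu_{\Lambda'}(\psi)\le q(1-\epsilon^2)<q,\qquad\text{where }\psi=\sum_l\frac{\omega_l\varphi_l}{G(\varphi_l)}.
\end{equation}
This step also applies when $r=\infty$.

\paragraph{Step 2: the procedure.}
Take $g$ from Lemma~\ref{lem:dual}, and $\gamma\in(0,q)$ with $M^r_\Lambda(g)\le q-4\gamma$. Take the test of Lemma~\ref{lem:test} with $b=q-\gamma$. Draw an index $l$ with probability $\omega_l$, and select nothing with the remaining probability. Put each control $i$ in a tentative set independently with probability $\varphi_l(X_i,O_i)$. Return this set if the test passes and the set has at least $(1-\gamma)NG(\varphi_l)$ members. Otherwise return $\varnothing$.

By Lemma~\ref{lem:test} and~\eqref{eq:lln}, the yield tends to $\sum_l\omega_l\tau(\varphi_l)$.

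\paragraph{Step 3: finite-sample validity.}
Let $\cP\in\fM(\Pi)$. Given $l$, the number of nulls in the tentative set is binomial with mean $N\nu_\cP(\varphi_l)$. If $\nu_\cP(\psi)\le q-\gamma$, then
\[
\FDR\le\sum_l\omega_l\frac{N\nu_\cP(\varphi_l)}{(1-\gamma)NG(\varphi_l)}\le\frac{q-\gamma}{1-\gamma}\le q.
\]
Otherwise $\Psi_g(\cP)\ge\nu_\cP(\psi)>b$. Then $\FDR\le\PP_\cP(\text{pass})\le q$ for all $N\ge N_0$, where $N_0$ does not depend on $\cP$. For $N<N_0$, select nothing. The procedure is now valid.

For $r=1$, apply $\Psi_g(\theta)\ge\nu_\theta(\psi)$ to the type $(X,\delta_{O(0)},\delta_{O(1)})$ and take expectations. This gives $\EE g(D)\ge\nu_\cP(\psi)$ under any coupling. So in that case Step~3 does not need the copula assumption.

\paragraph{Step 4: stability and passage to the supremum.}
Let $\varphi$ be feasible in~\eqref{eq:betast} at a level $q'<q$, with $G(\varphi)>0$. Approximate it by one continuous $\varphi_1$ with $\sup_{\Lambda'\in[\Lambda]_r}\fdp(\varphi_1;\Lambda')<q$, and run Step~2 with $\omega_1=1$. In the first case of Step~3, Chebyshev's inequality for the binomial count gives $\PP(\FDP>q+\epsilon)\to0$ uniformly, for each $\epsilon>0$. In the second case, the test passes with uniformly vanishing probability. So this procedure is stable.

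Finally, for each $k$ take a procedure whose limiting yield is within $1/k$ of the relevant supremum. Use it for $N_k\le N<N_{k+1}$. Choose $N_k$ so large that, for all $N\ge N_k$, its yield is within $2/k$ of the supremum and, in the stable case, $\sup_\cP\PP(\FDP>q+1/k)\le1/k$. The combined procedure has the stated properties. \qed

\paragraph{The second half of Theorem~\ref{thm:stair}(iii).} Only $r=2$ is new. In Lemma~\ref{lem:test}, pass if the revealed $\cP_X$ is uniform on $K$ points and $\hat\Psi\le b-2\gamma$. For such $\cP_X$ we have $\EE\hat\Psi=\exp(-\lambda_0)\Psi_g(\cP)$ and $\Var(\hat\Psi)\le\|g\|_\infty^2\kappa_2\to0$. So the conclusion of the lemma holds, and Steps 1--4 apply. \qed

\section{Proofs for weighted conformalized selection}\label{app:wcs}

The set $\cA$ is compact and contains $(0,0)$. It is also convex. Indeed, Lyapunov's theorem says that a finite nonatomic $\mathbb R^2$-valued measure has convex range. So any convex combination of the pairs for two cutoffs is obtained by using one cutoff on a suitable subset of $\cX$ and the other on its complement.

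\subsection{A least favorable coupling}

\begin{lemma}\label{lem:makarov}
There is a $\Lambda^*\in[\Lambda]_1$ such that $G(\varphi)-\nu_{\Lambda^*}(\varphi)\le W\big(\fdp(\varphi;\Lambda^*)\big)$ for all $\varphi\in\Phi$.
\end{lemma}

\begin{proof}
Let $\bar F_0(\cdot\mid x)$ and $\bar F_1(\cdot\mid x)$ be the conditional means of $F_0$ and $F_1$ given $x$ under $\Lambda$. For $\lambda,u\in[0,1]$, put
\[
h_x(\lambda)=\sup_{c\in[-1,1]}\big\{\lambda\bar F_0(c\mid x)-\bar F_1(c\mid x)\big\},\qquad L_x(u)=\max_{\lambda\in[0,1]}\{\lambda u-h_x(\lambda)\}.
\]
Both suprema may be restricted to rationals, so these functions are measurable in $x$. We have $h_x\ge0$ and $h_x(0)=0$. Hence $L_x(0)=0$, and $L_x$ is convex with derivative $L_x'\in[0,1]$. If $c=\bar F_0^{-1}(u\mid x)$, then $u\le\bar F_0(c\mid x)$, and so
\begin{equation}\label{eq:L}
L_x(u)\le\bar F_1(c\mid x).
\end{equation}

Draw $X$ from the $x$-marginal of $\Lambda$, and an independent uniform $U$. With probability $L_X'(U)$, set $U'=L_X(U)$. Otherwise draw $U'$ uniformly from $(L_X(1),1)$. The image of $L_x'(u)\,\ud u$ under $L_x$ is Lebesgue measure on $(0,L_x(1))$, so $U'$ is uniform given $X$.

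Put $C=\bar F_0^{-1}(U\mid X)$ and $Y=\bar F_1^{-1}(U'\mid X)$, and let $\Lambda^*$ be the law of $(X,\delta_C,\delta_Y)$. Then $\Lambda^*\in[\Lambda]_1$. By~\eqref{eq:L}, $Y\le C$ whenever $U'=L_X(U)$. Thus, for $\varphi\in\Phi$ and $\lambda\in[0,1]$,
\begin{align*}
\lambda G(\varphi)-\nu_{\Lambda^*}(\varphi)&\le\EE\big[(1-e(X))(\lambda-L_X'(U))_+\big]=\EE\Big[(1-e(X))\max_u\{\lambda u-L_X(u)\}\Big]\\
&\le\EE\big[(1-e(X))h_X(\lambda)\big]=\max_{(s,a)\in\cA}(\lambda s-a).
\end{align*}
The first equality uses convexity of $L_X$. The last follows by choosing, for each $x$, the first nearly optimal $c$ in an enumeration of the rationals.

Write $v=\nu_{\Lambda^*}(\varphi)$ and $d=G(\varphi)-v$. The display says that
\[
\lambda d-(1-\lambda)v\le\max_{(s,a)\in\cA}\{\lambda(s-a)-(1-\lambda)a\}\qquad\text{for all }\lambda\in[0,1].
\]
Since $\cA$ is compact and convex, the separation theorem gives $(s,a)\in\cA$ with $s-a\ge d$ and $a\le v$. With $\alpha=\fdp(\varphi;\Lambda^*)$, we get $(1-\alpha)a\le(1-\alpha)v=\alpha d\le\alpha(s-a)$. So $a\le\alpha s$, and $d\le W(\alpha)$.
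\end{proof}

\subsection{Proof of Theorem~\ref{thm:wcs}}

\paragraph{Part (ii).} Write $\alpha=\fdp(\varphi;\Lambda^*)$. If $\varphi$ is feasible for $\beta_1^\st(q)$, then $\alpha\le q$, and Lemma~\ref{lem:makarov} gives
\[
(1-q)\tau(\varphi)\le(1-\alpha)G(\varphi)\le W(q).
\]
If a random $\varphi$ is feasible for $\beta_1(q)$, then $\EE\alpha\le q$ and $\tau(\varphi)\le G(\varphi)\le W(\alpha)+\alpha$. As $\overline W$ is concave and nondecreasing, $\EE\,\tau(\varphi)\le\overline W(q)+q$. Now apply Theorem~\ref{thm:stair}(i) with $r=1$.

\paragraph{Part (i): validity.} This is the leave-one-out argument of~\cite{JC}. Fix $\cP$, and condition on the training fold and all treatments. For a control $j$ outside the training fold, let $\bar p_j$ be the $w$-weighted fraction of units in $\cI\cup\{j\}$ with $O(1)\le\hat t(X)$. Let $R_j=1+|S\setminus\{j\}|$, which is independent of those units.

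Given the unordered collection of their pairs $(X,O(1))$, unit $j$ takes each value with probability proportional to $w$~\cite{TBCR}. So the event $E_j=\{O_j(1)\le\hat t(X_j)\}$ has conditional probability $\bar p_j$. If $j$ is falsely selected, then $E_j$ holds, $|\cR|=R_j$, and $\bar p_j=p_j\le qR_j/m$. Therefore
\[
\FDR\le\sum_j\EE\bigg[\frac{\bar p_j\,\ind\{\bar p_j\le qR_j/m\}}{R_j}\bigg]\le q.
\]

\paragraph{Part (i): stability.} The function $e$ is bounded away from $0$ and $1$. Condition on the training fold, and let $p=\cP(O(1)\le\hat t(X)\mid T=0)$. By Chebyshev's inequality, uniformly in $\cP$, all $p_j$ are within $o_\PP(1)$ of $p$, and $|S\cap\cH_0|\le mp+o_\PP(N)$. A nonempty output therefore has $|\cR\cap\cH_0|\le q|\cR|+o_\PP(N)$.

\paragraph{Part (i): yield.} The pairs $(s(t_l),a(t_l))$ are dense in $\cA$. To see this, round a cutoff upward to a fine rational grid, use right continuity, and approximate the level sets in measure by unions of dyadic cells.

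By~\eqref{eq:lln} and a union bound, all averages used by the procedure are within $o_\PP(1/\log N)$ of their means, simultaneously for $l\le\log N$. Fix $l$ with $a(t_l)<qs(t_l)$. With probability tending to one, $t_l$ is eligible in Step~1, and
\[
s(\hat t)-a(\hat t)\ge s(t_l)-a(t_l)-\frac1{\log N},\qquad a(\hat t)\le qs(\hat t)-\frac1{2\log N}.
\]
Up to errors $o_\PP(1/\log N)$, we have $p_j=a(\hat t)/G(1)$ for all $j\in S$, and $|S|/m=s(\hat t)/G(1)$. So $S$ is returned with probability tending to one. It contains at least $|S|-\sum_j\ind\{E_j\}=N(s(\hat t)-a(\hat t))+o_\PP(N)$ true discoveries. By density, $\liminf\Yield\ge s-a$ for every $(s,a)\in\cA$ with $a<qs$.

Let $\alpha_c=\inf\{\alpha\colon W(\alpha)>0\}$. If $q<\alpha_c$, then $W(q)=0$ and there is nothing to prove. If $q>\alpha_c$, then $\cA$ has a point with $a<qs$. By convexity, such points are then dense among those with $a\le qs$. Hence $\liminf\Yield\ge W(q)$ for every $q\ne\alpha_c$.

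Finally, $\overline W(q)$ is the supremum of $\EE W(\alpha)$ over two-valued random levels $\alpha\in[0,1]$ with mean $q$. Move each value below $1$ slightly upward, avoiding $\alpha_c$. Move a value equal to $1$ slightly downward. The latter does not lower $W$, because if $W(1)>0$ then it is attained at a point with $a<s$. Then select nothing with a small probability, so that the mean level is at most $q$. The resulting procedure is valid, and its loss relative to $\EE W(\alpha)$ is arbitrarily small. \qed

\section{Proofs for particular copulas}\label{app:degree}

\subsection{Proof of Theorem~\ref{thm:degree} and Corollary~\ref{cor:exponent}}

\paragraph{Part (i).} The functions $\Psi_g$, over all $r$ and all continuous $g$, form an algebra that contains the constants. It separates the points of $\Theta$ because $0<e<1$. By the Stone--Weierstrass theorem, $\bigcap_{r<\infty}[\Lambda]_r=\{\Lambda\}$.

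Take $\psi$ as in~\eqref{eq:lottery} with $r=\infty$, so that $\nu_\Lambda(\psi)<q$. By the semicontinuity in Lemma~\ref{lem:dual}, the sets $\{\Lambda'\in[\Lambda]_r\colon\nu_{\Lambda'}(\psi)\ge q\}$ are compact. They decrease and have empty intersection, so they are empty for large $r$. The rule in~\eqref{eq:lottery} is then feasible for $\beta_r(q)$. This proves $\beta_r(q)\uparrow\beta_\infty(q)$.

Now let $\Lambda$ be a regression law with types $\theta_x$, and let $\Lambda'\in[\Lambda]_2$. For continuous $f$ on $\cD$, put $\tilde f(D)=f(D)-M_{\theta_X}(f)$. Then
\[
\int\big(M_\theta(f)-M_{\theta_x}(f)\big)^2\,\Lambda'(\ud\theta)=M^2_{\Lambda'}(\tilde f\otimes\tilde f)=M^2_\Lambda(\tilde f\otimes\tilde f)=0.
\]
A countable dense family of $f$ shows that $\theta=\theta_x$ almost surely under $\Lambda'$. The $x$-marginals agree, so $\Lambda'=\Lambda$.

\paragraph{Part (ii).} Let $\deg\Pi\le r<\infty$. For a unit whose type is drawn from $\Lambda'$,
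\[
\PP\big(T=0,\ X\in E,\ O(0)\le c,\ O(1)\le y\big)=\int\ind\{x\in E\}(1-e(x))\,\Pi\big(F_0(c),F_1(y)\big)\,\Lambda'(\ud\theta).
\]
Here $F_0(c)$ and $F_1(y)$ are the $M_\theta$-means of the bounded functions $(1-T)\ind\{O\le c\}/(1-e(X))$ and $T\ind\{O\le y\}/e(X)$. The integrand is therefore $\Psi_g(\theta)$ for a bounded $g$ on $\cD^r$. Hence $\nu_{\Lambda'}=\nu_\Lambda$ for all $\Lambda'\in[\Lambda]_r$, and $\beta_r=\beta_\infty$.

\paragraph{Part (iii).} For $(u,v)\in[0,1]^2$, take
\[
F_0=u\delta_0+(1-u)\delta_{2/3},\qquad F_1=v\delta_{1/3}+(1-v)\delta_1.
\]
A unit is null exactly when $U_0>u$ and $U_1\le v$. This has probability $f(u,v)=v-\Pi(u,v)$.

Fix $1\le r<\deg\Pi$. Then $f$ lies outside the finite-dimensional space of polynomials of degree at most $r$. By the Hahn--Banach and Riesz theorems, some signed measure annihilates this space and gives $f$ a positive integral. Its negative and positive parts have equal mass. Normalizing them gives probability laws $\rho_r$ and $\rho_r'$ with equal moments up to degree $r$ and $\rho_r'(f)>\rho_r(f)$.

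Put $c=\min\{q,1-q\}/2$ and
\[
\rho=c\sum_{1\le r<\deg\Pi}2^{-r}\rho_r+\pi_1\delta_{(0,1)}+\pi_0\delta_{(0,0)}.
\]
Since $f(0,1)=1$ and $f(0,0)=0$, we can choose $\pi_1\in[0,q]$ and $\pi_0\ge c$ so that $\rho$ is a probability law with $\rho(f)=q$. Define $\Lambda$ by taking $x$ uniform and independent of $(u,v)\sim\rho$. Then $\fdp(1;\Lambda)=q$, so $\beta_\infty(q)=\tau(1)$. The atom at $(0,0)$ ensures $\ell_\Lambda\le1-c$.

Replace $\rho_r$ by $\rho_r'$ to obtain $\Lambda'$. As $M_\theta$ is affine in $(u,v)$, we have $\Lambda'\in[\Lambda]_r$. Also, $\nu_{\Lambda'}(1)=(q+\eta)G(1)$ for some $\eta>0$. Any $\varphi$ feasible for $\beta_r(q)$ satisfies
\[
q\ge\frac{\EE\,\nu_{\Lambda'}(\varphi)}{G(1)}\ge q+\eta-\frac{\EE\,G(1-\varphi)}{G(1)}.
\]
Hence $\tau(1)-\EE\,\tau(\varphi)\ge c\,\EE\,G(1-\varphi)\ge c\eta G(1)$, and $\beta_r(q)<\beta_\infty(q)$. If $\deg\Pi=\infty$, then by (i) the sequence $\beta_r(q)$ must increase infinitely often.

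\paragraph{The corollary.} If $a>a^*$, then $\deg\Pi<\infty$. Apply Theorem~\ref{thm:stair}(ii) with $r=\max\{3,\deg\Pi\}$, Theorem~\ref{thm:stair}(i) with $r=\infty$, and part (ii) above. If $a<a^*$, then either $a<2/3$ or $a<r/(r+1)$ for some $2\le r<\deg\Pi$. In both cases, Theorem~\ref{thm:stair}(i) applies with some $r<\deg\Pi$. Use the $\Lambda$ of part (iii). \qed

\subsection{Proof of Theorem~\ref{thm:jump}}

\paragraph{Construction.} Take nodes $b_0=0$, $b_1=\eta\in(0,1/r)$, and $b_i=i/r$ for $2\le i\le r$. Put $c_i=\prod_{l\ne i}|b_i-b_l|^{-1}$. The $r$-th divided difference of a polynomial of degree less than $r$ vanishes, so
\[
\sum_{i=0}^r(-1)^ic_i\,b_i^j=0,\qquad j=0,\dots,r-1.
\]
Let $\rho$ and $\rho'$ be the probability laws with masses proportional to $c_i$ on the odd-indexed and even-indexed nodes, respectively. They have equal moments up to degree $r-1$. As $\eta\downarrow0$, we have $c_0\to\infty$, while $c_2,\dots,c_r$ stay bounded. Fix $\eta$ so that $\rho'(\{0\})\ge1-\epsilon$.

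Define $\Lambda$ by taking $x$ uniform, $F_0$ the uniform law, and $F_1=F^b$ as in~\eqref{eq:Fb}, with $b\sim\rho$ independent of $x$. Define $\Lambda'$ in the same way from $\rho'$. Under rank invariance, $b>0$ gives $O(1)>O(0)$ almost surely, and $b=0$ gives $O(1)=O(0)$. So every unit benefits under $\Lambda$.

\paragraph{Part (i).} As $M_\theta$ is affine in $b$, we have $\Lambda'\in[\Lambda]_{r-1}$. The pair $(X,O(0))$ is independent of $b$, so $\fdp(\varphi;\Lambda')\ge1-\epsilon>q$ whenever $G(\varphi)>0$. Hence $\beta^\st_{r-1}(q)=0$. A random $\varphi$ feasible for $\beta_{r-1}(q)$ has $\PP(G(\varphi)>0)\le q/(1-\epsilon)$, and always $\tau(\varphi)\le1/2$. Theorem~\ref{thm:stair}(i) at level $r-1$ gives the claim.

\paragraph{Part (ii).} Let $\Lambda''\in[\Lambda]_r$. For an arbitrary type, set $b(\theta)=2-4F_1(1/2)$. For each rational $y\in[0,1]$, the quantities
\[
F_0(y)-y\qquad\text{and}\qquad F_1(y)-y+b(\theta)\,y(1-y)
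\]
are affine in $M_\theta$ and vanish under $\Lambda$. Their squares therefore have mean zero under $\Lambda''$. So, almost surely under $\Lambda''$, $F_0$ is uniform and $F_1(y)=y-b(\theta)y(1-y)$ on $[0,1]$. Nonnegativity of $F_1$ near $0$ forces $b(\theta)\le1$.

Define
\[
Q(b)=(1-b)^{\ind\{r\text{ odd}\}}\prod_{i<r,\ i\text{ odd}}(b-b_i)^2.
\]
This polynomial has degree $r$, is nonnegative for $b\le1$, and vanishes exactly at the odd-indexed nodes. Its mean is zero under $\Lambda$, and hence under $\Lambda''$. So $b(\theta)$ is almost surely an odd-indexed node, and in particular positive. Thus $\nu_{\Lambda''}=0$ for every $\Lambda''\in[\Lambda]_r$.

The rule $\varphi\equiv1$ is therefore feasible at every level, and $\beta_r^\st(q')=1/2$ for all $q'>0$. Theorem~\ref{thm:stair}(ii) completes the proof. \qed

\end{document}
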